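# Consistency in a mixed effects model with B-spline warping: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Claeskens, Devijver and Gijbels (2021) state that their iterative estimator for warped functional data is strongly consistent under a contraction assumption. We prove this theorem in three lines, by showing that the assumption can never hold. We then give a direct consistency proof under conditions that can hold. The setting is that of linearly interpolated curves on dense quasi-uniform grids, nondegenerate Gaussian effects, vanishing noise, and warps that are identifiable from a single curve. The last condition is automatic for warping splines of degree at least two. In this setting, maximum likelihood after alignment is consistent if and only if the estimated noise variance vanishes and the estimated warping parameters are uniformly square integrable. Consistency follows for the iteration without its shrinkage step and with a moment constraint, provided that its limit does not depend on the start, or that the start has a small residual and bounded amplitude moments. If shrinkage is kept with a fixed positive variance, no sequence of fixed points is consistent.

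**Keywords:** B-splines; Curve registration; Likelihood descent; Mixed effects; Strong consistency.

## 1 Introduction

Curves in a sample usually differ both in the height and in the timing of their features. A method that estimates these two kinds of variation in turn raises two questions: (i) does the alternation settle down, and (ii) does its output approach the true parameters? Claeskens, Devijver and Gijbels (2021), hereafter CDG, address them for a B-spline model with random warps and random amplitudes. Their Theorem 8 concerns the first question. Their final result, Theorem 9, concerns the second and is the subject of this paper.

The proof in CDG is the only one we know. It combines nonlinear least squares asymptotics, a central limit theorem, the asymptotic theory of linear mixed models and Banach's fixed point theorem. For contraction arguments in iterative estimation more generally, see Dominitz and Sherman (2005) and Kasahara and Shimotsu (2012). Registration to a finite-dimensional function space is studied by Kneip and Ramsay (2008) and Wagner and Kneip (2019). Chakraborty and Panaretos (2021) show that spline amplitudes alone do not identify the warps, and stress that warping must move a curve out of the amplitude space. Our identifiability condition is of that type.

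We first prove Theorems 8 and 9 of CDG exactly as stated. Their contraction assumption concerns a map that leaves some coordinates unchanged, so it always fails, and both theorems are vacuously true.

Since this says nothing about the estimator, we also prove consistency under satisfiable conditions. The argument has three steps.

1. Registration and mixed model fitting decrease one common criterion. A limit that does not depend on the start is therefore at least as good as the truth, and its residuals are small.
2. Under a moment bound, small residuals force most curves to be well aligned.
3. The likelihood equations then determine the remaining parameters.

No contraction constant, information matrix or limit distribution is needed. Comparison with the true parameter is the classical idea of Wald (1949). The common criterion is the familiar penalized least squares form of the mixed model likelihood; see Bates et al. (2015).

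This second result is a corrected theorem, with hypotheses that differ from the published ones. We specify the design, the interpolation and the meaning of identifiability. We also omit the shrinkage step of CDG and control the tails of the estimated warping parameters. In our setting the last two changes are needed: fixed shrinkage destroys consistency, and consistency implies the tail condition.

Section 2 describes the model. Section 3 states the results on estimation, and Section 4 discusses their scope. Proofs are in Appendices A and B, and Appendix C lists the classical tools.

## 2 The model and its identifiability

### 2.1 Curves, warps and design

Let $B^\mu(t)$ and $B^U(t)$ be vectors of B-spline basis functions on $[0,1]$, and let $S$ be the space that they span together. All spline spaces have fixed simple interior knots and degree at least one. For $\theta\in\mathbb R^r$ put

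$$
h_\theta=\theta^\top\bar B,\qquad v_\theta(t)=\frac{\int_0^t e^{h_\theta(u)}du}{\int_0^1 e^{h_\theta(u)}du},\qquad w_\theta=v_\theta^{-1},
$$

where $\bar B$ is a basis of the splines of degree $p_h$ with integral zero. The centered B-splines used by CDG are linearly dependent, so one of them must be discarded to identify $\theta$. We assume that this has been done.

The letters A, C and G below refer to the corresponding assumptions of CDG. Assumptions H and I are ours.

**Assumption A.** *The observations are*

$$
Y_{ij}=f_i\{v_{\theta_i}(t_{ij})\}+\sigma_\varepsilon e_{ij},\qquad f_i=(B^\mu)^\top\alpha^\mu+(B^U)^\top\alpha_i^U,
$$

*for $i\le n$ and $j\le T_i$. Here $\theta_i\sim\mathcal N(\theta_0,\Sigma^\theta)$, $\alpha_i^U\sim\mathcal N_m(0,\Sigma^U)$ and $e_{ij}\sim\mathcal N(0,1)$ are all independent.*

We take $\Sigma^\theta$ and $\Sigma^U=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$ to be positive definite. The mean function is $\mu=(B^\mu)^\top\alpha^\mu$. Limits are taken as $n\to\infty$, with deterministic grids and noise levels that depend on $n$.

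**Assumption C.** *$\sigma_\varepsilon\to0$.*

**Assumption H.** *Each grid has $t_{i1}=0$ and $t_{iT_i}=1$. For a constant $\kappa\ge1$ and some $T\to\infty$, all spacings lie in $[1/(\kappa T),\kappa/T]$.*

No relation between $n$, $T$ and $\sigma_\varepsilon$ is imposed. Alignment requires values between grid points, and we let $Y_i(\cdot)$ be the linear interpolant of the $Y_{ij}$.

### 2.2 Identifiability from a single curve

**Assumption I.** *For almost every $(\theta_1,\alpha_1^U)$, the only $\vartheta\in\mathbb R^r$ with $f_1\circ v_{\theta_1}\circ w_\vartheta\in S$ is $\vartheta=\theta_1$.*

This holds for the cubic warping splines in the numerical work of CDG.

**Lemma 1.** *In the model of Section 2.1, Assumption I holds whenever $p_h\ge2$.*

## 3 Estimation procedure and consistency

### 3.1 The published theorem

The iteration of CDG is $\Psi=\Psi_3\circ\Psi_2\circ\Psi_1$. It acts on vectors consisting of the mean coefficients, the individual amplitude coefficients, the noise variance and the warping parameters.

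- $\Psi_1$ replaces the warping parameters by least squares estimates and keeps all other coordinates.
- $\Psi_2$ shrinks these estimates.
- $\Psi_3$ fits the linear mixed model to the aligned curves.

**Assumption G.** *There is $k<1$ such that $|\Psi_1(x)-\Psi_1(y)|\le k|x-y|$ for all $x,y$ in this Euclidean space.*

Theorem 8 of CDG asserts that, under identifiability and G, the iteration converges geometrically to a unique limit. Theorem 9 adds A, C and two nonsingularity conditions, B and F. It asserts that the resulting estimators of $(\alpha^\mu,\sigma_\varepsilon,\Sigma^U,\theta_0,\Sigma^\theta)$ are strongly consistent, and hence so is the estimator of $\mu$ in $L_2$.

**Theorem 1.** *Assumption G fails for every sample. In particular, Theorems 8 and 9 of CDG are true as stated.*

The conventions of Section 2 play no role in this theorem. We now turn to statements that are not vacuous.

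### 3.2 One criterion for both steps

Let $B_i$ and $Z_i$ have rows $B^\mu(t_{ij})^\top$ and $B^U(t_{ij})^\top$, and put $N=\sum_iT_i$. Write $\langle x_i\rangle=n^{-1}\sum_i x_i$.

A *state* is $x=(\alpha,a,D,s,\vartheta)$, where $a=(a_i)_{i\le n}$, $\vartheta=(\vartheta_i)_{i\le n}$, $D=\operatorname{diag}(d_l)$ with $d_l\ge0$, and $s>0$. We allow a floor $s\ge s_n$, where $0\le s_n\to0$. The choice $s_n=0$ gives ordinary maximum likelihood, and $s_n>0$ guarantees that the minimizers below exist for large $n$.

With $X_i(\vartheta_i)=(Y_i\{w_{\vartheta_i}(t_{ij})\})_j$ and $V_i=sI+Z_iDZ_i^\top$, define

$$
Q(\alpha,a,\vartheta)=\sum_i|X_i(\vartheta_i)-B_i\alpha-Z_ia_i|^2,
$$

$$
J(x)=\frac{Q(\alpha,a,\vartheta)}{s}+\sum_i a_i^\top D^{-1}a_i+\sum_i\log\det V_i .
$$

We read $u^2/0$ as $0$ if $u=0$ and as $+\infty$ otherwise, which makes $J$ lower semicontinuous.

A state is *fitted* if it minimizes $J$ for its own $\vartheta$. By (8) in Appendix C, this means exactly that $(\alpha,D,s)$ maximizes the mixed model likelihood of the aligned curves and that the $a_i$ are the best linear predictors. Thus $\Psi_3$ minimizes $J$ with $\vartheta$ fixed, while least squares registration minimizes $J$ over $\vartheta$.

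### 3.3 Consistency of the estimators

Consider fitted states $\hat x=(\hat\alpha,\hat a,\hat D,\hat s,(\hat\theta_i))$. Let $\hat\theta_0$ and $\hat\Sigma^\theta$ be the sample mean and covariance of the $\hat\theta_i$. Since $\sigma_\varepsilon\to0$, the conclusion of Theorem 9 of CDG reads

$$
(\hat\alpha,\hat s,\hat D,\hat\theta_0,\hat\Sigma^\theta)\longrightarrow(\alpha^\mu,0,\Sigma^U,\theta_0,\Sigma^\theta).\tag{1}
$$

It implies that $\hat\mu=(B^\mu)^\top\hat\alpha$ converges to $\mu$ uniformly, hence in $L_2$.

**Theorem 2.** *Under Assumptions A, C, H and I, the following holds with probability one. A sequence of fitted states satisfies (1) if and only if $\hat s\to0$ and*

$$
\lim_{M\to\infty}\limsup_{n\to\infty}\big\langle|\hat\theta_i|^2\,\mathbf 1\{|\hat\theta_i|>M\}\big\rangle=0.\tag{2}
$$

To apply this to an iteration, fix $R>\mathrm E|\theta_1|^3$ and restrict $\vartheta$ to

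$$
\Theta_n=\{\vartheta:\langle|\vartheta_i|^3\rangle\le R\}.
$$

A *sweep* first minimizes $Q$ over $\vartheta\in\Theta_n$ and then applies $\Psi_3$. On equispaced grids, apart from the constraint, this is the map $\Psi_3\circ\Psi_1$ of CDG.

Call a sequence $(\alpha,a,\vartheta)$ a *pilot* if $\vartheta\in\Theta_n$ for large $n$, $Q(\alpha,a,\vartheta)/N\to0$ and $\langle|a_i|^2\rangle=O(1)$.

**Theorem 3.** *Under Assumptions A, C, H and I, with probability one, (1) holds whenever one of the following is the case for all large $n$:*

1. *the sweeps converge to the same state $\hat x$ from every starting state;*
2. *$\hat x$ minimizes $J$ subject to $\vartheta\in\Theta_n$;*
3. *$\hat x$ results from any positive number of sweeps started at a pilot.*

*If $\Theta_n$ is replaced by $(\mathbb R^r)^n$, then in each case (1) holds if and only if (2) does.*

Case 1 is the counterpart of Theorem 9 of CDG, with Assumption G replaced by the convergence that it was meant to provide. In particular it covers any contraction of a closed state space, however the constant depends on $n$, $T$ and the data.

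Cases 2 and 3 can always be realized when $s_n>0$. A data-based pilot is a minimizer of $Q$ subject to $\vartheta\in\Theta_n$ and $\langle|a_i|^2\rangle\le R'$, for a fixed $R'>\operatorname{tr}\Sigma^U$. These existence claims are checked at the end of Section B.4.

### 3.4 The shrinkage step

Let $\tau^2$ be the known variance that CDG denote by $\sigma^2_{\tilde\varepsilon}$. A fixed point of their complete iteration is a fitted state $\hat x$, with fitted curves $\hat g_i=(B^\mu)^\top\hat\alpha+(B^U)^\top\hat a_i$, such that

$$
\tilde\theta_i\in\operatorname*{argmin}_{\vartheta\in\mathbb R^r}\sum_{j<T_i}\big[Y_i\{w_\vartheta(t_{ij})\}-\hat g_i(t_{ij})\big]^2(t_{i,j+1}-t_{ij}),
$$

$$
\hat\theta_i=\tilde\theta_i-\tau^2\tilde\Sigma^{-1}\tilde\theta_i+b_n.\tag{3}
$$

Here $\tilde\theta_0$ and $\tilde\Sigma$ are the sample mean and covariance of the $\tilde\theta_i$, and they serve as the estimators of $\theta_0$ and $\Sigma^\theta$. The formula in CDG has $b_n=\tilde\theta_0$, and the usual centered predictor has $b_n=\tau^2\tilde\Sigma^{-1}\tilde\theta_0$. We allow either.

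**Theorem 4.** *Let $\tau>0$ be fixed. Under Assumptions A, C, H and I, with probability one, no sequence of such fixed points satisfies $(\hat s,\tilde\theta_0,\tilde\Sigma)\to(0,\theta_0,\Sigma^\theta)$.*

In this setting, therefore, changing Assumption G alone cannot give a nonvacuous consistency theorem for the fixed points of the published iteration.

## 4 Conclusion and discussion

The published theorem holds at its stated strength, but vacuously. Theorem 3 recovers its conclusion for the iteration without shrinkage, under the conditions of Section 2 and a moment constraint. The proof does not use Assumptions B and F or any result of CDG.

We do not prove that the sweeps converge, nor that the deepest-curve initialization of CDG is a pilot. We also give no rates, and we do not treat a fixed positive noise level.

## A Proof of the result in Section 2

### A.1 Proof of Lemma 1

Almost surely, $h_{\theta_1}$ has degree exactly $p_h$ on every knot interval, and $f_1$ is constant on no interval. Indeed, the exceptions lie in finitely many proper affine subspaces for $(\theta_1,\alpha_1^U)$. Fix such a pair, write $\theta=\theta_1$, and suppose that $f_1\circ v_\theta=g\circ v_\vartheta$ with $g\in S$.

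All but finitely many $t$ lie in an open interval $I$ on which $h_\theta$ and $h_\vartheta$ are polynomials $p$ and $q$, and such that $f_1$ and $g$ are polynomials on $v_\theta(I)$ and $v_\vartheta(I)$ respectively. The last two polynomials are nonconstant. On $v_\theta(I)$ the analytic function $\gamma=v_\vartheta\circ w_\theta$ satisfies $g\circ\gamma=f_1$. Hence $\gamma$ is algebraic, and so is $\gamma'$. Moreover,

$$
\gamma'\{v_\theta(t)\}=v_\vartheta'(t)/v_\theta'(t)=c_0\,e^{q(t)-p(t)},\qquad c_0>0.
$$

Suppose that $q-p$ is not constant. Then $\gamma'$ is a nonconstant algebraic function, so $v_\theta$ is algebraic over $\mathbb C(e^{q-p})$. Thus $e^p$ has an elementary antiderivative, and Theorem A gives a rational $\rho$ with $\rho'+p'\rho=1$. A pole of $\rho$ would produce a pole on the left, so $\rho$ is a nonzero polynomial. The left side then has degree at least $\deg p-1\ge1$, a contradiction.

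Hence $h_\vartheta-h_\theta$ is constant on each such interval. It is continuous with integral zero, so it vanishes, and $\vartheta=\theta$. □

## B Proofs of the results in Section 3

### B.1 Proof of Theorem 1

Let $x\ne y$ differ in one coefficient of the mean function only. Since $\Psi_1$ keeps that coordinate,

$$
|\Psi_1(x)-\Psi_1(y)|\ge|x-y|>0 .
$$

So G fails. Both theorems have G among their hypotheses, and both follow. □

### B.2 Small residuals imply alignment

From now on A, C, H and I are in force, $n$ is large, and $C$ denotes a constant independent of $i$ and $n$. We say that $x_i\to0$ *in frequency* if $\langle\mathbf 1\{|x_i|>\eta\}\rangle\to0$ for every $\eta>0$.

Put $\|g\|_i^2=T_i^{-1}\sum_jg(t_{ij})^2$. By H, every $T_i$ is of order $T$, and every fixed interval eventually contains a proportion of each grid that is bounded away from zero. So the norms $\|g\|_i$ of a nonzero continuous function stay away from zero. By compactness of the unit sphere of $S$,

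$$
C^{-1}\|g\|_\infty\le\|g\|_i\le\|g\|_\infty\qquad(g\in S).\tag{4}
$$

With $c=2\sup_u|\bar B(u)|$, the definition of $v_\theta$ gives

$$
e^{-c|\theta-\vartheta|}\le v_\theta'/v_\vartheta'\le e^{c|\theta-\vartheta|},\qquad\text{hence}\qquad\|v_\theta-v_\vartheta\|_\infty\le\min(1,c|\theta-\vartheta|).\tag{5}
$$

Since $v_0$ is the identity, $v_\theta$ and $w_\theta$ have Lipschitz constant at most $e^{c|\theta|}$. Both depend continuously on $\theta$ in the uniform norm.

We work on one event of probability one, which does not depend on the estimator. Put $\xi_i=(\theta_i,\alpha_i^U)$. Choose a sequence of compact sets, with probabilities tending to one, on which the uniqueness in Assumption I holds. We require the strong law of large numbers for their indicators and for the countably many other integrable functions of $\xi_i$ used below, with truncation levels taken to be integers.

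We also require that

$$
\langle W_i\rangle=O(1),\qquad W_i=T_i^{-1}\sum_j\exp(e_{ij}^2/10).
$$

This holds almost surely. The variables $\exp(e_{ij}^2/10)$ have finite fourth moments, so their overall average exceeds its mean by more than one with probability $O(N^{-2})=O(n^{-2})$. The Borel–Cantelli lemma applies, and $\langle W_i\rangle$ is at most $C$ times that average.

**Lemma 2.** *If $\langle|\vartheta_i|\rangle=O(1)$ and $G_i=f_i\circ v_{\theta_i}\circ w_{\vartheta_i}$, then $\langle\|Y_i\circ w_{\vartheta_i}-G_i\|_i^2\rangle\to0$.*

*Proof.* Interpolating the signal $f_i\circ v_{\theta_i}$ causes a uniform error of at most $C(1+|\alpha_i^U|)e^{c|\theta_i|}/T$. Its mean square over $i$ is $O(T^{-2})$.

For the noise, let $\phi_k$ be the hat function at $t_{ik}$, and set $\pi_k=T_i^{-1}\sum_j\phi_k\{w_{\vartheta_i}(t_{ij})\}$. These weights sum to one. The image under $v_{\vartheta_i}$ of the support of $\phi_k$ has length at most $2\kappa e^{c|\vartheta_i|}/T$, so $\pi_k\le Ce^{c|\vartheta_i|}/T_i$. Jensen's inequality, used twice as in the standard exponential bound for maxima, gives

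$$
\Big\|\sum_ke_{ik}\,\phi_k\circ w_{\vartheta_i}\Big\|_i^2\le\sum_k\pi_ke_{ik}^2\le10\log\sum_k\pi_ke^{e_{ik}^2/10}\le C(1+|\vartheta_i|+W_i).
$$

Multiply by $\sigma_\varepsilon^2\to0$ and average over $i$. □

**Lemma 3.** *Suppose that $\langle|\vartheta_i|\rangle=O(1)$, $g_i\in S$ and $\langle\|Y_i\circ w_{\vartheta_i}-g_i\|_i^2\rangle\to0$. Then $\vartheta_i-\theta_i\to0$ in frequency, and $\langle\|g_i-f_i\|_\infty^2\rangle\to0$.*

*Proof.* By Lemma 2, $\langle\|G_i-g_i\|_i^2\rangle\to0$. Fix one of the chosen compact sets $K$, and $M,\eta>0$. We claim that there is $\delta>0$ such that, for large $n$,

$$
\xi_i\in K,\quad|\vartheta_i|\le M,\quad|\vartheta_i-\theta_i|\ge\eta\quad\Longrightarrow\quad\|G_i-g_i\|_i\ge\delta .
$$

Otherwise $\|G_i-g_i\|_i\to0$ along a sequence of such indices with $n\to\infty$. The $G_i$ are uniformly bounded along it, and so are the $g_i$, by (4). Pass to a subsequence on which $(\xi_i,\vartheta_i,g_i)$ converges. Then $G_i-g_i$ converges uniformly, and its continuous limit must be zero. This contradicts the uniqueness that holds on $K$, and proves the claim.

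It follows that

$$
\langle\mathbf 1\{|\vartheta_i-\theta_i|\ge\eta\}\rangle\le\langle\mathbf 1\{\xi_i\notin K\}\rangle+\frac{\langle|\vartheta_i|\rangle}{M}+\frac{\langle\|G_i-g_i\|_i^2\rangle}{\delta^2}.
$$

Let $n\to\infty$, then $M\to\infty$ and $\mathrm P(\xi_1\in K)\to1$. This gives the first assertion.

By (5), $\|G_i-f_i\|_\infty\le C(1+|\alpha_i^U|)\min(1,c|\vartheta_i-\theta_i|)$. The first assertion and the Cauchy–Schwarz inequality give $\langle\|G_i-f_i\|_\infty^2\rangle\to0$. The triangle inequality and (4) give the second assertion. □

### B.3 Proof of Theorem 2

At a fitted state, increasing $s$ cannot decrease $J$. Writing $\hat Q$ for the value of $Q$ there,

$$
0\le\partial_sJ=-\frac{\hat Q}{\hat s^2}+\sum_i\operatorname{tr}V_i^{-1}\le-\frac{\hat Q}{\hat s^2}+\frac N{\hat s}.
$$

Thus $\hat Q\le N\hat s$. Each side of the asserted equivalence gives $\hat s\to0$ and $\langle|\hat\theta_i|^2\rangle=O(1)$. In either direction, therefore, Lemma 3 applies to the fitted curves $\hat g_i$:

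$$
\hat\theta_i-\theta_i\to0\ \text{in frequency},\qquad\langle\|\hat g_i-f_i\|_\infty^2\rangle\to0.\tag{6}
$$

*Warping parameters.* Assume (2). The $\theta_i$ satisfy the same tail condition by the strong law, so (6) yields $\langle|\hat\theta_i-\theta_i|^2\rangle\to0$. Hence $\hat\theta_0\to\theta_0$ and $\hat\Sigma^\theta\to\Sigma^\theta$.

Conversely, (1) gives $\langle|\hat\theta_i|^2\rangle\to\mathrm E|\theta_1|^2$, while (6) gives $\langle\min(|\hat\theta_i|^2,M^2)\rangle\to\mathrm E\min(|\theta_1|^2,M^2)$. Subtracting,

$$
\langle(|\hat\theta_i|^2-M^2)_+\rangle\to\mathrm E(|\theta_1|^2-M^2)_+ .
$$

Since $u^2\mathbf 1\{u>2M\}\le2(u^2-M^2)_+$, condition (2) follows.

*Amplitude parameters.* It remains to deduce $\hat\alpha\to\alpha^\mu$ and $\hat D\to\Sigma^U$ from (6) and $\hat s\to0$. Define the linear map $\Lambda(\beta,\gamma)=(B^\mu)^\top\beta+(B^U)^\top\gamma$, and put $b=\langle\hat a_i\rangle$. Then

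$$
\hat g_i-f_i=\Lambda(\hat\alpha-\alpha^\mu,\ \hat a_i-\alpha_i^U).
$$

Split this into its average over $i$ and the deviation from that average. Since $\langle\alpha_i^U\rangle\to0$ and the functions in $B^U$ are linearly independent, (6) gives

$$
\Lambda(\hat\alpha-\alpha^\mu,b)\to0,\qquad\langle|\hat a_i-b-\alpha_i^U|^2\rangle\to0.\tag{7}
$$

In particular, $\langle\hat a_{il}^2\rangle=\sigma_l^2+b_l^2+o(1)$. This is eventually positive, so $\hat d_l>0$ because $J$ is finite at $\hat x$.

We may therefore use $\partial J/\partial d_l=0$. Together with (9), it gives the fixed point equation of the usual EM variance update (Laird and Ware, 1982):

$$
\langle\hat a_{il}^2\rangle=\big\langle(\hat DZ_i^\top V_i^{-1}Z_i\hat D)_{ll}\big\rangle=\hat d_l-\big\langle\{(\hat D^{-1}+Z_i^\top Z_i/\hat s)^{-1}\}_{ll}\big\rangle .
$$

By (4), the matrix in braces lies between $0$ and $\hat s(Z_i^\top Z_i)^{-1}\preceq(C\hat s/T)I$. Hence

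$$
\hat d_l=\sigma_l^2+b_l^2+o(1).
$$

We finally show that $b\to0$. Let $(\beta,\gamma)$ be the orthogonal projection of $(\hat\alpha-\alpha^\mu,b)$ onto $\ker\Lambda$. By (7), $b-\gamma\to0$. Replacing $(\hat\alpha,\hat a_i)$ by $(\hat\alpha+\lambda\beta,\hat a_i+\lambda\gamma)$ for all $i$ leaves $Q$ unchanged. Differentiating $J$ at $\lambda=0$ thus gives $\gamma^\top\hat D^{-1}b=0$. The ratios $|b_l|/\hat d_l$ are bounded, so

$$
\sum_l\frac{b_l^2}{\sigma_l^2+b_l^2+o(1)}=b^\top\hat D^{-1}b=(b-\gamma)^\top\hat D^{-1}b\to0 .
$$

Therefore $b\to0$ and $\hat D\to\Sigma^U$. The first part of (7) now gives $\hat\alpha\to\alpha^\mu$. □

### B.4 Proof of Theorem 3

The true effects $(\alpha^\mu,(\alpha_i^U),(\theta_i))$ form a pilot, by Lemma 2 and the strong law. A sweep never increases $J$.

In case 1, lower semicontinuity gives $J(\hat x)\le J(x)$ for every starting state $x$. So case 1 reduces to case 2.

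In cases 2 and 3 the state $\hat x$ is fitted, and there is a pilot $(\alpha,a,\vartheta)$ such that, for every fixed $\eta>0$ and all large $n$,

$$
J(\hat x)\le J(\alpha,a,I,\eta,\vartheta).
$$

In case 2, take the true effects. In case 3, take the output of the first registration step, which is a pilot because that step does not increase $Q$.

Now $J(\hat x)\ge N\log\hat s$, since $V_i\succeq\hat sI$. Also $\det(\eta I+Z_iZ_i^\top)\le\eta^{T_i}(1+CT/\eta)^m$. Consequently

$$
\log\hat s\le\log\eta+\frac{Q(\alpha,a,\vartheta)}{N\eta}+\frac nN\Big\{\langle|a_i|^2\rangle+m\log(1+CT/\eta)\Big\}=\log\eta+o(1).
$$

As $\eta$ is arbitrary, $\hat s\to0$. This argument also applies without the constraint. With the constraint, the average in (2) is at most $R/M$. Theorem 2 completes the proof. □

*Existence of the minimizers.* Let $s_n>0$ and $\vartheta\in\Theta_n$. On a sublevel set of $J$, the determinant terms bound $s$ and $D$. The penalty then bounds $a$, and $Q$ bounds $\alpha$, because $B_i$ has full column rank by (4). The sublevel sets are thus compact, so all the minima in cases 2 and 3 are attained. The least squares problem in Section 3.3 likewise has a solution. The true effects are eventually feasible for it, so that solution is a pilot.

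### B.5 Proof of Theorem 4

Suppose that the convergence holds. Then $\langle|\tilde\theta_i|^2\rangle$ is bounded, and by (3) so is $\langle|\hat\theta_i|^2\rangle$. As in Section B.3, $\hat Q\le N\hat s$, so Lemma 3 applies to $(\hat\theta_i,\hat g_i)$.

The ratio of any two spacings is at most $\kappa^2$, and the residual at $t=1$ does not depend on the warp. The minimizing property of $\tilde\theta_i$ therefore gives

$$
\|Y_i\circ w_{\tilde\theta_i}-\hat g_i\|_i^2\le\kappa^2\|Y_i\circ w_{\hat\theta_i}-\hat g_i\|_i^2 .
$$

So Lemma 3 applies to $(\tilde\theta_i,\hat g_i)$ as well. Both $\hat\theta_i-\theta_i$ and $\tilde\theta_i-\theta_i$ tend to zero in frequency. By (3), so does $\tau^2\tilde\Sigma^{-1}\tilde\theta_i-b_n$, and hence so does $\theta_i-\tau^{-2}\tilde\Sigma b_n$.

Thus all but a vanishing proportion of the $\theta_i$ lie arbitrarily close to one point. But two fixed balls at positive distance each contain a positive limiting proportion of the $\theta_i$, by the strong law. This is a contradiction. □

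## C Classical tools

**Theorem A** (Liouville; see Rosenlicht, 1972). *Let $p$ be a nonconstant polynomial. Suppose that $e^p$ has an elementary antiderivative, that is, one lying in a field obtained from $\mathbb C(t)$ by finitely many algebraic, exponential and logarithmic extensions. Then $\rho'+p'\rho=1$ for some $\rho\in\mathbb C(t)$.*

This theorem is used only in Lemma 1.

Let $s>0$, let $D$ be diagonal with nonnegative entries, and put $V=sI+ZDZ^\top$. Substituting $a=D^{1/2}u$ and completing the square gives

$$
\min_a\big\{|y-Za|^2/s+a^\top D^{-1}a\big\}=y^\top V^{-1}y,\qquad\text{attained at } a=DZ^\top V^{-1}y.\tag{8}
$$

For positive definite $D$, Woodbury's identity reads

$$
D-DZ^\top V^{-1}ZD=(D^{-1}+Z^\top Z/s)^{-1}.\tag{9}
$$
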